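# Sharp Screening Thresholds for Relief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relief and ReliefF rank features by comparing each observation with its $k$ nearest neighbors in each class. They are widely used because they can detect interactions that have no marginal effect, but the number of observations they need among $p$ candidate features has remained unknown. We determine it, with the exact constant, for uniform binary features and a balanced label that depends on finitely many of them. The original algorithm finds a two-variable parity above $n=3p/4$ observations and misses it below. For a pure interaction of order $q$, the threshold has order $p^{q-1}/(\log p)^{q-2}$ when $k$ is fixed, and order $(p/\log\log p)^{(q-1)/2}\log p$ for the best $k$. When $k$ is proportional to $n$, a Hermite polynomial determines the sign of the signal. In particular, $k=n/6$ ranks the variables of a four- or five-way parity below every irrelevant feature once the sample is large enough.

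**Keywords:** Epistasis; Feature screening; Juntas; Nearest neighbors; ReliefF.

## 1 Introduction

A marginal screener cannot see a feature that matters only in combination with others. Relief (Kira and Rendell, 1992) and its $k$-neighbor version ReliefF (Kononenko, 1994) were designed to see such features without enumerating combinations. They reward a feature for separating an observation from nearby points of the other class, and penalize it for separating the observation from nearby points of its own class. They have become standard filters, especially in searches for gene–gene interactions.

Their behavior in high dimension is known mainly from experiments. Power falls as irrelevant features are added (Eppstein and Haake, 2008). It depends strongly on $k$, for which both the constant $10$ and the fraction $n/6$ are used (Robnik-Šikonja and Kononenko, 2003; Le et al., 2019). Features in four- and five-way interactions can even receive strongly negative scores (Urbanowicz et al., 2018; Freda et al., 2024). To our knowledge, no theorem says when Relief retains the relevant features as $p$ grows, or when it loses them.

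The difficulty is that the same data build the neighbor graph and are scored on it. Selecting neighbors biases every coordinate by roughly $p^{-1/2}$, whereas the signal of an order-$q$ interaction is roughly $p^{-(q-1)/2}$. A sharp result needs this bias to cancel exactly. We obtain the cancellation by comparing each feature with one irrelevant reference feature.

We prove the following for the unmodified score, without sample splitting.

- We find the level reached by the largest irrelevant scores. Its form changes when $k$ is of order $n/\log p$.
- We find the leading term of each relevant score, and from it a sharp threshold for retention.
- We compute the critical sample size for fixed $k$ and for the best $k$.
- We show that every fixed ratio $k/n$ puts the variables of some parity at the bottom of the ranking.

### 1.1 Related Work

*Relief and its analysis.* Kira and Rendell (1992) argue informally that relevant features receive larger weights. Robnik-Šikonja and Kononenko (2003) interpret the weights as the sample grows with the features fixed. Le et al. (2019) propose an approximate significance test, and Dawkins et al. (2021) derive distance distributions to guide the choice of neighborhood. These are the closest analyses that we know. None gives a sample size sufficient or necessary for a correct ranking with growing $p$.

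*Screening and juntas.* Sure screening guarantees are available for marginal scores (Fan and Lv, 2008; Li et al., 2012). They require marginal dependence, which a parity lacks. Our model is the standard one for learning juntas (Mossel et al., 2004).

*Neighbor graphs and kernels.* The constant $r_k$ below is the high-dimensional mutual-neighbor probability of Schilling (1986). Hermite expansions of inner-product kernels appear in Cheng and Singer (2013), and degree-dependent sample barriers for kernel regression in Ghorbani et al. (2021). Gaussian and chi-squared limits for quadratic statistics on fixed graphs are studied by Bhattacharya et al. (2017). Here the graph depends on the vector being scored, and we need tail probabilities as small as $1/p$.

### 1.2 Paper Organization

Section 2 defines the score and illustrates the mechanism. Section 3 gives the model, Section 4 the main theorems, and Section 5 their consequences for the choice of $k$. Section 6 discusses scope. All proofs are in the Supplementary Material, after the references.

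## 2 What does Relief measure?

Let $(X_i,Y_i)\in\{\pm1\}^p\times\{\pm1\}$ for $i\le n$, and let $H_{il}$ be the Hamming distance between $X_i$ and $X_l$. Ties are broken at random by setting $d_{il}=H_{il}+\xi_{il}$, where the $\xi_{il}$ are independent and uniform on $(0,1)$ over ordered pairs.

For each $i$ and each class, select the $k$ indices $l\ne i$ of that class with the smallest $d_{il}$, or all of them if there are fewer. Let $A_{il}$ indicate selection, with $A_{ii}=0$. The score of feature $j$ is

$$
W_j=\frac1{2nk}\sum_{i,l}A_{il}\,Y_iY_l\,X_{ij}X_{lj}.
$$

When both classes have more than $k$ members, this is the ReliefF weight. It equals the frequency with which feature $j$ differs from a nearest neighbor of the other class, minus the same frequency for the own class. Relief is the case $k=1$. Let $\widehat S(D)$ index the $D$ largest scores.

**Definition 2.1 (Screening outcomes).** Along a sequence of problems, feature $j$ is *retained* if $\mathbb P\{j\in\widehat S(D)\}\to1$, and *dropped* if this probability tends to zero. It is *reversed* if, with probability tending to one, its score is below that of every irrelevant feature.

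A heuristic calculation shows what to expect. Take uniform features, $Y=X_1X_2$ and $k=1$. A nearest neighbor has correlation about $\sqrt{2\log n/p}$ with the reference point. A same-class neighbor agrees on both relevant coordinates or on neither, so selection favors agreement. An other-class neighbor agrees on exactly one, so selection has no effect there. This suggests $W_1\approx\sqrt{2\log n/p}$.

Half of the neighbor relations are mutual, which gives an irrelevant score variance about $3/(4n)$. The largest irrelevant score should then be near $\sqrt{3\log p/(2n)}$. The two quantities meet at $n=3p/4$, and Corollary 5.1 confirms this value.

## 3 Theoretical Setup

### 3.1 Junta Model

The observations are iid, $X$ is uniform on $\{\pm1\}^p$, and

$$
\mathbb E[Y\mid X=x]=f(x)=\sum_{\emptyset\ne T\subset[s]}\hat f(T)\,x^T,\qquad x^T=\prod_{j\in T}x_j .
$$

Here $f:\{\pm1\}^s\to[-1,1]$ is fixed and depends on each of its $s$ arguments. The classes are balanced, and label noise is allowed. Features $1,\dots,s$ are relevant and the others are irrelevant. For $j\le s$, define its *order* and *weight* by

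$$
q_j=\min\{|T|:j\in T,\ \hat f(T)\ne0\},\qquad I_j=\sum_{T\ni j,\ |T|=q_j}\hat f(T)^2 ,
$$

and put $q_*=\min_jq_j$. For a noiseless parity of $q$ variables, $q_j=q$ and $I_j=1$.

Throughout, $p\to\infty$ and, for some fixed but arbitrarily small $c_0>0$,

$$
p^{c_0}\le n\le p^{1/c_0},\qquad 1\le k\le(1-c_0)n/2,\qquad s\le D\le p^{1-c_0}.\tag{3.1}
$$

### 3.2 Signal and Noise Scales

Let $\theta=2k/n$ and define $z$ by $\bar\Phi(z)=\theta$, where $\bar\Phi$ and $\phi$ are the standard normal tail and density. Let $\mathrm{He}_r$ be the monic Hermite polynomials $1,\ t,\ t^2-1,\dots$. The signal is

$$
\mu_j=I_j\,p^{-(q_j-1)/2}\,h_{q_j}(\theta),\qquad h_q(\theta)=\frac1\theta\int_z^\infty\mathrm{He}_{q-1}(t)\phi(t)\,dt .
$$

Thus $h_1=1$, and $h_q=\phi(z)\mathrm{He}_{q-2}(z)/\theta$ for $q\ge2$. As $\theta\to0$, we have $h_q\sim z^{q-1}\sim\{2\log(1/\theta)\}^{(q-1)/2}$.

Put $\Lambda=\log(p/D)$ and $r_k=1-\binom{2k}{k}4^{-k}$. The noise level is

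$$
\nu=\begin{cases}\sqrt{(1+r_k)\Lambda/(nk)}, & k\le n/(8\Lambda),\\[2pt] 2\Lambda/n+1/(4k), & k>n/(8\Lambda).\end{cases}
$$

## 4 Theory of Relief Screening

Only differences of scores affect the ranking. We therefore measure every score from $W_p$, the score of one irrelevant feature.

### 4.1 Irrelevant Scores

Let $W_{(r)}$ be the $r$-th largest of $W_{s+1},\dots,W_p$.

**Theorem 4.1 (Level of the irrelevant scores).** For $D-s+1\le r\le D$,

$$
\frac{W_{(r)}-W_p}{\nu}\to1\quad\text{in probability}.
$$

Moreover, $\max_{j>s}|W_j-W_p|=O_{\mathbb P}(\nu)$.

An irrelevant score has two parts. One is nearly Gaussian, with variance of order $1/(nk)$. The other is the squared sample correlation between the feature and the label. Increasing $k$ reduces only the first part, so $\nu$ never falls below $2\Lambda/n$.

### 4.2 Relevant Scores and the Threshold

We impose the condition

$$
q_j\le q_*+1\quad\text{or}\quad k\le p^{1-c_0}.\tag{4.1}
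$$

It covers every $f$ when $k\le p^{1-c_0}$, and every $k$ when the relevant features have a common order.

**Theorem 4.2 (Leading term of a relevant score).** If $j\le s$ satisfies (4.1), then

$$
W_j-W_p=\mu_j+o_{\mathbb P}\!\left(\Big(\frac{1+|z|}{\sqrt p}\Big)^{q_j-1}+\nu\right).
$$

To leading order, Relief sees only the lowest-degree terms that contain a feature. Each further variable in those terms costs a factor of about $\sqrt p$.

**Theorem 4.3 (Sharp screening threshold).** Let $j\le s$ satisfy (4.1), and suppose that

$$
p^{-(q_j-1)/2}=O(|\mu_j|+\nu).\tag{4.2}
$$

Then $j$ is retained if $\liminf\mu_j/\nu>1$, and dropped if $\limsup\mu_j/\nu<1$.

Condition (4.2) is automatic unless $q_j\geq3$ and $z$ approaches a zero of $\mathrm{He}_{q_j-2}$. In particular, it holds whenever $k=o(n)$. Features of order one are always retained under (3.1), so we now turn to interactions.

## 5 How the Number of Neighbors Determines the Sample Size

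Fix $\varepsilon\in(0,1)$ and a relevant feature $j$ of order $q=q_j\ge2$.

**Corollary 5.1 (Fixed number of neighbors).** For fixed $k$, let

$$
n_k=\frac{(1+r_k)\,\Lambda}{k\,I_j^2}\left(\frac{p}{2(q-1)\log p}\right)^{q-1}.
$$

Then $j$ is retained if $n\ge(1+\varepsilon)n_k$, and dropped if $n\le(1-\varepsilon)n_k$.

For $Y=X_1X_2$ and $D=2$, this gives $n_1\sim3p/4$ and $n_{10}/p\to0.0911\ldots$. Letting $k$ grow can halve the exponent of $p$, but cannot lower it further.

**Corollary 5.2 (Best number of neighbors).** Suppose $q\le q_*+1$, and let

$$
n_{\rm opt}=\frac{2\Lambda}{I_j}\left(\frac{p}{2\log\log p}\right)^{(q-1)/2}.
$$

If $n\ge(1+\varepsilon)n_{\rm opt}$, then $j$ is retained with $k=\lceil n(\log\Lambda)/\Lambda\rceil$. If $n\le(1-\varepsilon)n_{\rm opt}$, then $j$ is dropped for every sequence $k$ allowed by (3.1).

This choice of $k$ does not depend on $f$ or $q$. A fixed fraction of the sample is only slightly larger, yet it can behave very differently.

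**Corollary 5.3 (Rank reversal).** Suppose $q\le q_*+1$, $k/n\to\alpha\in(0,1/2)$, and $\mathrm{He}_{q-2}(\bar\Phi^{-1}(2\alpha))<0$. Then $j$ is dropped for every sample size allowed by (3.1). If $n/(p^{(q-1)/2}\log p)\to\infty$, then $j$ is reversed. For every $\alpha\in(0,1/2)$, the sign condition holds for some parity.

The first three orders affected are as follows, with endpoints rounded.

| Order $q$ | Values of $k/n$ giving reversal |
|---|---|
| 3 | $(0.25,\ 0.5)$ |
| 4 | $(0.079,\ 0.421)$ |
| 5 | $(0.021,\ 0.25)\cup(0.479,\ 0.5)$ |

With $k=n/6$, the signal is positive for orders two and three and negative for orders four and five. This agrees with the negative scores in the benchmarks cited above, although those use three-valued features and lie outside our model.

## 6 Discussion and Conclusion

Relief does detect pure interactions of every order, but it needs polynomially many observations to do so. Its usual implementation takes order $n^2p$ operations. At the threshold, this is $p^{2q-1+o(1)}$ for fixed $k$ and $p^{q+o(1)}$ for the best $k$. The latter exponent is that of exhaustive search over $q$-tuples, which needs only $O(\log p)$ observations.

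The results assume independent uniform binary features and balanced classes. They leave open very large $k$ for features whose order exceeds $q_*+1$, and the next-order behavior at Hermite zeros. The constants are asymptotic and may be approached slowly.

---

# Supplementary Material

## S1 Conventions and Distance Estimates

Put $L=\log p$, so that $\Lambda\asymp L\asymp\log n$. Positive constants $c,C$ may depend on $f$, $c_0$ and other fixed parameters. The definition of $\nu$ gives

$$
\nu\ge\max\{2\Lambda/n,\ \sqrt{\Lambda/(nk)}\}.\tag{S1}
$$

By passing to subsequences, we assume that $\theta$ converges and that $k$ is either constant or tends to infinity.

A bound holds *with overwhelming probability* (w.o.p.) if its failure probability can be made smaller than any prescribed negative power of $p$ by enlarging its constants. Such events can be intersected over polynomially many indices. Their complements are negligible in expectations of polynomially bounded variables.

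Besides the Hoeffding, Bernstein and Chernoff bounds, we use three standard facts.

- *Efron–Stein.* If $R$ is a function of independent variables and $R^{(l)}$ does not depend on the $l$-th, then $\operatorname{Var}R\le\sum_l\mathbb E(R-R^{(l)})^2$.
- *Hanson–Wright* (Rudelson and Vershynin, 2013). If $M$ has zero diagonal and is independent of a uniform sign vector $\sigma$, then $|\sigma^\top M\sigma|\le CL\|M\|_F$ w.o.p.
- *Gärtner–Ellis* (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose $\Lambda^{-1}\log\mathbb Ee^{\sqrt\Lambda\langle\lambda,\zeta\rangle}\to|\lambda|^2/2$ for all $\lambda\in\mathbb R^2$. Then $\zeta/\sqrt{2\Lambda}$ satisfies a large deviation principle with speed $\Lambda$ and rate $g\mapsto|g|^2$.

Let $u$ be uniform on $\{\pm1\}^p$, let $H$ count its negative entries, and put $K_r=\mathbb E[u_1\cdots u_r\mid H]$. For a distance $d$, write $H=\lfloor d\rfloor$ and $t=(p-2H)/\sqrt p$. Call $d$ *central* if $|t|\le C\sqrt L$. All $d_{il}$ are central w.o.p.

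Let $F_0$ be the distribution function of $d_{il}$, and $F_{x,y}$ its distribution function given $X_i=x$ and $Y_l=y$. Both are continuous. Under this conditioning, the coordinatewise product $u=X_i\odot X_l$ has density $1+y\sum_T\hat f(T)x^Tu^T$. Hence

$$
\frac{dF_{x,y}}{dF_0}=1+y\sum_T\hat f(T)x^TK_{|T|}.\tag{S2}
$$

In particular, $F_{x,y}$ depends only on $y$ and $x_1,\dots,x_s$. Put $\delta=p^{-q_*/2}L^C$.

**Lemma S1.** For fixed $r$, $\;p^{r/2}K_r=\mathrm{He}_r(t)+O((1+|t|)^r/p)$. Uniformly over $x$, $y$ and central $d$,

$$
\frac{dF_{x,y}}{dF_0}=1+O(\delta),\qquad \frac{F_{x,y}(d)}{F_0(d)}=1+O(\delta),\qquad F_0(d)\sim\bar\Phi(t),
$$

and the derivatives of $\log F_0$ and $\log F_{x,y}$ are at most $C\sqrt{L/p}$.

*Proof.* Multiplying $u_1\cdots u_r$ by $\sum_mu_m$ gives $t\sqrt p\,K_r=(p-r)K_{r+1}+rK_{r-1}$. The first claim follows by induction from the Hermite recurrence. With (S2), it gives the density estimate.

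The relation $F_0\sim\bar\Phi$ is the normal approximation to binomial tails, valid for $t=o(p^{1/6})$ (Feller, 1968, Chapter VII). In particular, $F_0(d)\ge p^{-C}$. Integrate the density estimate over a wider central range. The remaining mass is $O(\delta F_0(d))$ by Hoeffding's inequality, which gives the ratio of distribution functions.

In a central range, consecutive binomial probabilities have ratio $1+O(\sqrt{L/p})$. The $\lfloor\sqrt{p/L}\rfloor$ probabilities preceding a given one are therefore comparable to it. This bounds $(\log F_0)'$, and hence $(\log F_{x,y})'$. ∎

Set $V_{il}=F_{X_i,Y_l}(d_{il})$ and $U_{il}=F_0(d_{il})$. Given $X_i$ and all labels, the $V_{il}$ with $l\ne i$ are iid uniform. Within a class, they have the same order as the $d_{il}$.

Given $(X_l,Y_l)$, the pairs $(d_{il},V_{il})$ with $i\ne l$ are iid and $U_{il}$ is uniform. Moreover, for every interval $\mathcal I$,

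$$
\mathbb P(V_{il}\in\mathcal I,\ d_{il}\text{ central}\mid X_l,Y_l)\le2^{s+1}|\mathcal I|.\tag{S3}
$$

Indeed, further conditioning on the first $s$ coordinates of $X_i$ fixes $F_{X_i,Y_l}$ and multiplies probabilities by at most $2^s$. Also, $dF_0\le2\,dF_{x,y}$ in the central range.

## S2 The Neighbor Graph

For $i\ne l$, define

$$
\bar A_{il}=\mathbf 1\{V_{il}\le\theta\},\qquad a_{il}=A_{il}-\bar A_{il},\qquad G_{il}=\mathbf 1\{H_{il}\le F_0^{-1}(\theta)\}.
$$

All diagonals are zero, and $G$ is symmetric. Let $e_{il}$ indicate that $l$ has rank $k+1$ within its class in row $i$. Let $d^+_{iy}$ be the corresponding distance for class $y$. A dot denotes summation, as in $|a|_{\cdot l}=\sum_i|a_{il}|$. Put $w=\sqrt{kL}+L$.

**Lemma S2.**

(a) W.o.p., the $k$-th and $(k+1)$-th smallest $V_{il}$ in every row and class exist and lie within $Cw/n$ of $\theta$. Also, w.o.p., for all $l$,

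$$
|a|_{\cdot l}+|a|_{l\cdot}\le Cw,\qquad A_{\cdot l}+e_{\cdot l}\le C(k+L).
$$

(b) $\mathbb E(|a|_{i\cdot})^2\le Ck$, and $\mathbb E\sum_l|A_{il}-G_{il}|\le C\sqrt k+kp^{-1/2}L^C$.

(c) $\mathbb P(A_{il}+e_{il}=1\mid V_{il}=v\theta)\le Ce^{-cv}$.

(d) For $\Delta\ge1$, let $N(\Delta)$ count the pairs with $A_{il}=1$ and $d_{il}\ge d^+_{iY_l}-2\Delta$. Then $\mathbb EN(\Delta)\le Cnk\Delta\sqrt{L/p}$. If $A'$ is built from distances that differ from the $d_{il}$ by at most $\Delta$, apart from a common shift, then $\|A-A'\|_F^2\le2N(\Delta)$.

*Proof.* The number of $l\ne i$ in a given class with $V_{il}\le v$ is $\mathrm{Bin}(n-1,v/2)$. Bernstein's inequality gives the first statement of (a). On that event, $a_{il}\neq0$ forces $|V_{il}-\theta|\le Cw/n$, and $A_{il}+e_{il}=1$ forces $V_{il}\le C(k+L)/n$. The sums are then bounded by Chernoff's inequality, using (S3) for columns.

The contribution of one class to $|a|_{i\cdot}$ is at most $|\mathrm{Bin}(n-1,k/n)-k|$. For central distances, Lemma S1 shows that $\bar A_{il}\ne G_{il}$ forces $|U_{il}-\theta|\le\theta p^{-1/2}L^C$. These two facts give (b).

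Given $V_{il}=v\theta$, the number of predecessors of $l$ in its class is $\mathrm{Bin}(n-2,vk/n)$. Chernoff's inequality gives (c).

For (d), condition on the $(k+1)$-th smallest value $V^+$ in a row and class. The $k$ smaller values are iid uniform on $(0,V^+)$. By Lemma S1, w.o.p. every counted pair has $V_{il}\ge V^+(1-C\Delta\sqrt{L/p})$. This gives the expectation bound. A neighbor can leave only if a former non-neighbor overtakes it, so it is counted in $N(\Delta)$. Equally many neighbors enter. ∎

For a zero-diagonal matrix $M$, write $B(M)=(M+M^\top)/2-\theta(\mathbf 1\mathbf 1^\top-I)$. Call $M$ *regular* if

$$
\|B(M)\|_F^2=nk\{1+r_k-2\theta+o(1)\},\qquad \|B(M)\|_{\rm op}\le p^{-c}\sqrt{nk}.\tag{S4}
$$

Here $c>0$ is fixed, and the $o(1)$ is bounded by a deterministic sequence tending to zero.

**Lemma S3.** With probability tending to one, $A$ is regular.

*Proof. Frobenius norm.* W.o.p. every row of $A$ has sum $2k$. Expanding the square shows that it suffices to prove

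$$
R:=\sum_{i,l}A_{il}A_{li}=2nk\{r_k+o_{\mathbb P}(1)\}.
$$

If $k\to\infty$, this follows from Lemma S2(b), the symmetry of $G$, and $r_k\to1$.

Let $k$ be constant. Condition on $X_1,X_2,Y_1,Y_2,\xi_{12},\xi_{21}$, with $V_{12}=2v/n$ for a fixed $v>0$. By Lemma S1, $V_{21}\sim2v/n$ and $t_{12}\sim\sqrt{2\log n}$.

A third observation precedes observation 2 within its class in row 1 with probability $v/n$. It precedes observation 1 within its class in row 2 with probability $(1+o(1))v/n$. Doing both requires $\langle X_1+X_2,X_3\rangle\ge2t_{12}\sqrt p$. Since $\|X_1+X_2\|^2\sim2p$, Hoeffding's inequality bounds this probability by $n^{-2+o(1)}$.

The two predecessor counts therefore converge to independent Poisson$(v)$ variables. Lemma S2(c) justifies dominated convergence, so

$$
\frac{\mathbb ER}{2n}\to\int_0^\infty\mathbb P\{\mathrm{Poi}(v)<k\}^2\,dv=\mathbb E\min(\Gamma,\Gamma')=kr_k .
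$$

Here $\Gamma,\Gamma'$ are independent Gamma$(k,1)$ variables, for which $\mathbb E|\Gamma-\Gamma'|=2k\binom{2k}k4^{-k}$.

The variables $Z_l=(X_l,Y_l,(\xi_{il})_{i\ne l})$ are independent. Deleting observation $l$ changes $R$ by at most $C(k+A_{\cdot l})$. Efron–Stein gives $\operatorname{Var}R\le CnL^2=o(n^2)$.

*Operator norm.* If $k\le\sqrt n$, the row and column sums give $\|B(A)\|_{\rm op}\le C(k+L)$, which suffices.

Let $k>\sqrt n$. Lemma S1 gives $\theta':=\mathbb EG_{12}=\theta\{1+O(\sqrt{L/p})\}$. By this and Lemma S2(b), it suffices to bound $G^\circ=G-\theta'(\mathbf 1\mathbf 1^\top-I)$.

Its off-diagonal entries are $g(X_i\odot X_l)$, where $g$ is centered and $\sum_T\hat g(T)^2\le\theta'$. For $T\ne\emptyset$, $|\hat g(T)|$ is at most the probability that flipping a given coordinate changes $g$. This probability is at most $C\theta\sqrt{L/p}$. Separating four-cycles from closed walks with repeated vertices gives

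$$
\mathbb E\operatorname{tr}(G^\circ)^4\le n^4\sum_T\hat g(T)^4+Cn^3\theta^2+Cn^2\theta\le C(nk)^2\Big(\frac Lp+\frac1n\Big).
$$

Markov's inequality finishes the proof. ∎

## S3 Tails on a Fixed Graph

**Lemma S4.** Let $M$ be deterministic and regular, let $\sigma$ be a uniform sign vector, and put $Q=\sigma^\top M\sigma/(2nk)$. For fixed $x$, uniformly over such $M$,

$$
\mathbb P(|Q|>x\nu)\le e^{-(x-o(1))\Lambda}\quad(x>1),\qquad \mathbb P(Q>x\nu)\ge e^{-(x+o(1))\Lambda}\quad(0<x<1).
$$

*Proof.* It suffices to treat an arbitrary regular sequence. With $B=B(M)$, put

$$
\zeta_1=\frac{\mathbf 1^\top\sigma}{\sqrt n},\qquad \zeta_2=\frac{\sigma^\top B\sigma}{\sqrt2\|B\|_F}.
$$

Then

$$
Q=\frac{\zeta_1^2-1}n+\tau\zeta_2,\qquad \tau^2=\frac{1+r_k-2\theta+o(1)}{2nk}.
$$

By (3.1), the numerator of $\tau^2$ is bounded away from zero.

Fix $\lambda\in\mathbb R^2$ and write

$$
\sqrt\Lambda\langle\lambda,\zeta\rangle=\Psi(\sigma):=\lambda_1\sqrt{\Lambda/n}\,\mathbf 1^\top\sigma+\sigma^\top\tilde B\sigma .
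$$

The matrix $\tilde B$ is symmetric with zero diagonal, $\|\tilde B\|_F^2=\lambda_2^2\Lambda/2$, and $\|\tilde B\|_{\rm op}\le p^{-c}$. Let $E_i$ be the expectation of $e^\Psi$ when the first $i$ coordinates are signs and the rest are standard Gaussian. The Gaussian integral gives $\log E_0=\Lambda\{|\lambda|^2/2+o(1)\}$.

We now use Lindeberg's replacement method. The function $\Psi$ is affine in coordinate $i$, with a slope $b_i$ that depends only on the other coordinates. For every real $b$,

$$
e^{b^2/2}(1-b^4/12)\le\cosh b\le e^{b^2/2}.
$$

With expectations under the law defining $E_{i-1}$, Hölder's inequality therefore gives

$$
0\le E_{i-1}-E_i\le\mathbb E[e^\Psi b_i^4]\le E_{i-1}^{1-2/L}\,(\mathbb Ee^{2\Psi})^{1/L}\,\|b_i\|_{4L}^4\le CE_{i-1}\|b_i\|_{4L}^4 .
$$

The last step uses $E_{i-1}\ge1$, by Jensen's inequality, and $\mathbb Ee^{2\Psi}\le e^{CL}$, by the Gaussian upper bound applied to $2\lambda$.

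Sub-Gaussian moment bounds give $\|b_i\|_{4L}\le C\sqrt L\,(n^{-1/2}+\|\tilde B_i\|_2)$, where $\tilde B_i$ is the $i$-th row. Hence

$$
\sum_i\|b_i\|_{4L}^4\le CL^2\big(n^{-1}+\|\tilde B\|_{\rm op}^2\|\tilde B\|_F^2\big)\to0 .
$$

Thus $E_n/E_0\to1$, and Gärtner–Ellis applies to $g=\zeta/\sqrt{2\Lambda}$.

The maximum of $\zeta_1^2/n+\tau\zeta_2$ over $|\zeta|^2\le2\Lambda$ is $\tau\sqrt{2\Lambda}$ if $n^2\tau^2\ge8\Lambda$, and $2\Lambda/n+n\tau^2/4$ otherwise. In either case it is $(1+o(1))\nu$.

Along a subsequence, then, $Q/\nu=\beta_1g_1^2+\beta_2g_2+o(1)$, where $\beta_1,\beta_2\ge0$ converge and the limiting polynomial has maximum one on the unit disc. For $x>1$, the event $|Q|>x\nu$ forces $|g|^2\ge x-o(1)$. For $x<\rho^2<1$, we have $Q>x\nu$ throughout a neighborhood of $\rho$ times a maximizer. The large deviation principle gives both bounds. ∎

## S4 Proof of Theorem 4.1

Write $Q_j(M)=(2nk)^{-1}\sum_{i,l}M_{il}Y_iY_lX_{ij}X_{lj}$, so that $W_j=Q_j(A)$.

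*Step 1: pairing two columns.* Fix $s<j<p$, and put $\sigma_i=X_{ij}$ and $\eta_i=X_{ij}X_{ip}$. Let $\tilde\sigma$ be a fresh uniform sign vector. Build $A^j$ after replacing columns $j$ and $p$ by $\tilde\sigma$ and $\tilde\sigma\odot\eta$, keeping everything else.

The modified sample has the same law as the original. It is independent of column $j$, and it is also independent of column $p$.

Columns $j$ and $p$ together contribute $1-\sigma_i\sigma_l(1+\eta_i\eta_l)/2$ to $H_{il}$. On the other hand,

$$
X_{ij}X_{lj}-X_{ip}X_{lp}=\sigma_i\sigma_l(1-\eta_i\eta_l).
$$

Call $(i,l)$ a *cross pair* if $\eta_i\ne\eta_l$. Only cross pairs contribute to the score difference, and their distances do not depend on $\sigma$. Therefore

$$
W_j-W_p-Q_j(A^j)+Q_p(A^j)=\frac{S_++S_-}{nk},
$$

where

$$
S_\pm=\sum_{l:\,\eta_l=\mp1}\sigma_lY_l\sum_{i:\,\eta_i=\pm1}(A_{il}-A^j_{il})Y_i\sigma_i .
$$

A row of $A$ with $\eta_i=1$ does not depend on $\{\sigma_l:\eta_l=-1\}$. Given everything else, $S_+$ is thus a linear form in these independent signs. The same holds for $S_-$ with the groups exchanged. Hoeffding's inequality gives, w.o.p.,

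$$
S_\pm^2\le CL\,\Big(\max_lc_l\Big)\sum_lc_l,\qquad c_l=\sum_{i:\,\eta_i\ne\eta_l}|A_{il}-A^j_{il}|.\tag{S5}
$$

*Step 2: few cross pairs change.* A cross pair has the same $V_{il}$, and hence the same $\bar A_{il}$, in both samples. Applying Lemma S2(a) to each sample gives $\max_lc_l\le Cw$ w.o.p.

Suppose $k\le\sqrt p$. Lemma S2(d) and Markov's inequality give $\sum_lc_l\le2N(2)\le nkp^{-1/2}L$ with probability tending to one. The event used here does not depend on $j$.

Suppose $k>\sqrt p$. Fix a cross pair with central distance and $V_{il}\le2\theta$. Condition on $d_{il}$ and on the features and labels of $i$ and $l$ in both samples. The difference between the two ranks of $l$ in row $i$ is

$$
\sum_{m\ne i,l}\mathbf 1\{Y_m=Y_l\}\big(\mathbf 1\{d_{im}<d_{il}\}-\mathbf 1\{d^j_{im}<d_{il}\}\big).
$$

The summands are independent and centered. Each vanishes unless $|d_{im}-d_{il}|\le2$, which has probability at most $C\theta\sqrt{L/p}$. By Bernstein's inequality, the two ranks differ by at most $\varrho=\sqrt k\,p^{-1/4}L^2$ w.o.p.

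W.o.p., every cross pair whose entry changes has central distance and $V_{il}\le2\theta$. Its original rank must then be within $\varrho$ of $k$. Hence $\sum_lc_l\le Cn\varrho$.

In both cases, (S5) is at most $nk\,p^{-1/4}L^C$. With probability tending to one, simultaneously for all $s<j<p$,

$$
W_j-W_p=Q_j(A^j)-Q_p(A^j)+O\big(p^{-c}/\sqrt{nk}\big).\tag{S6}
$$

*Step 3: one graph for a block of features.* Fix $\kappa\in(0,1)$, and divide $\{s+1,\dots,p-1\}$ into $\lceil p^\kappa\rceil$ blocks of nearly equal size. For a block $J$, build $A^J$ without the columns in $J\cup\{p\}$.

Apart from a common shift, all distances change by at most $C\sqrt{p^{1-\kappa}L}$ w.o.p. By Lemma S2(d), with probability tending to one, every $A^J$ and every $A^j$ lies within $p^{-c}\sqrt{nk}$ of $A$ in Frobenius norm. By Lemma S3, all $A^J$ are then regular.

For $j\in J$, the matrix $A^j-A^J$, together with the labels, is independent of column $j$. It is likewise independent of column $p$. For a fixed block $J_1$, the matrix $A^J-A^{J_1}$ and the labels are also independent of column $p$. Applying Hanson–Wright to these three forms, (S6) becomes

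$$
W_j-W_p=Q_j(A^J)-Q_p(A^{J_1})+O\big(p^{-c}/\sqrt{nk}\big).
$$

Finally, $\mathbb EQ_p(A^{J_1})^2\le1/(nk)$. By (S1),

$$
\max_J\max_{j\in J}|W_j-W_p-Q_j(A^J)|=o_{\mathbb P}(\nu).\tag{S7}
$$

*Step 4: counting exceedances.* Given $A^J$ and the labels, the variables $Q_j(A^J)$, $j\in J$, are iid. Lemma S4 applies to them whenever $A^J$ is regular.

Let $x>1$. The expected number of features with regular $A^J$ and $|Q_j(A^J)|>x\nu$ is at most $pe^{-(x-o(1))\Lambda}=o(D)$. Since $D-s+1\ge D/s$, Markov's inequality and (S7) give $W_{(D-s+1)}-W_p\le(1+o_{\mathbb P}(1))\nu$. Taking $x=2/c_0$ makes the expected number tend to zero, which bounds the maximum.

Let $0<x<x'<1$, and choose $\kappa<1-x'$. Then $|J|e^{-x'\Lambda}\to\infty$. With probability $1-o(1)$, uniformly in $J$, block $J$ contains at least $|J|e^{-x'\Lambda}/2$ features with $Q_j(A^J)>x\nu$.

By Markov's inequality, at least half of the blocks do so with probability tending to one. The total is then at least $cDe^{(1-x')\Lambda}>D$. Hence $W_{(D)}-W_p\ge(1-o_{\mathbb P}(1))\nu$. ∎

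## S5 Proof of Theorem 4.2

Put $q=q_j$ and $\gamma=p^{-(q-1)/2}$. For a pair $(i,l)$, write $u=X_i\odot X_l$. Let $\mathcal G_{il}$ be generated by $Y_l$, $d_{il}$, and all $Z_m$ with $m\ne l$. All labels and all distances in row $i$ are $\mathcal G_{il}$-measurable. Define

$$
m_{il}=\mathbb E[u_j-u_p\mid\mathcal G_{il}],\qquad \omega_{il}=Y_iY_l(u_j-u_p-m_{il}).
$$

Then $|\omega_{il}|\le4$ and $\mathbb E[\omega_{il}\mid\mathcal G_{il}]=0$. Moreover,

$$
2nk(W_j-W_p)=\sum A_{il}Y_iY_lm_{il}+\sum\bar A_{il}\omega_{il}+\sum a_{il}\omega_{il}=:T_1+T_2+T_3 .
$$

*Step 1: the signal $T_1$.* For uniform $u$ and $T\subset[s]$, exchangeability of the coordinates gives

$$
\mathbb E[(u_j-u_p)u^T\mid H]=\mathbf 1\{j\in T\}\,(K_{|T|-1}-K_{|T|+1}).\tag{S8}
$$

The case $T=\emptyset$ is the cancellation of the selection bias. It follows that

$$
Y_lm_{il}=\frac{\sum_{T\ni j}\hat f(T)X_i^T(K_{|T|-1}-K_{|T|+1})}{1+Y_l\sum_T\hat f(T)X_i^TK_{|T|}}.
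$$

Let $f_j(x)=\sum_{T\ni j,\,|T|=q}\hat f(T)x^T$. For central distances, Lemma S1 gives

$$
Y_lm_{il}=\gamma\big\{f_j(X_i)\,\mathrm{He}_{q-1}(t_{il})+O(p^{-1/2}L^C)\big\}.\tag{S9}
$$

Put $\bar h_i=(2k)^{-1}\sum_lA_{il}\mathrm{He}_{q-1}(t_{il})$. We claim that

$$
\mathbb E|\bar h_i-h_q(\theta)|=o\big((1+|z|)^{q-1}\big).\tag{S10}
$$

If $\theta$ has a positive limit, Lemma S2(b) lets us replace $A$ by $G$ at cost $o(1)$. The $t_{il}$ with $l\ne i$ are iid standardized binomials with bounded moments. The central limit theorem and a variance bound then give (S10).

If $\theta\to0$, then w.o.p. every selected pair has $t_{il}\ge0$ and $V_{il}\sim\bar\Phi(t_{il})$. Since $-(\log\bar\Phi)'\ge c$ on $[0,\infty)$,

$$
|t_{il}-z|\le C\{1+|\log(V_{il}/\theta)|\}.
$$

By Lemma S2(c), for every fixed $r$,

$$
\frac1{2k}\,\mathbb E\sum_lA_{il}|t_{il}-z|^r\le C\int_0^\infty(1+|\log v|)^re^{-cv}\,dv+o(1)\le C .
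$$

Now $z\to\infty$ and $h_q\sim z^{q-1}$. Expanding the polynomial at $z$ proves (S10).

Since $\mathbb E[Yf_j(X)]=I_j$, the law of large numbers, (S9) and (S10) give

$$
\frac{T_1}{2nk}=\mu_j+o_{\mathbb P}\big(\gamma(1+|z|)^{q-1}\big).
$$

*Step 2: the term $T_2$.* Expand $\mathbb ET_2^2$ over pairs $(i,l)$ and $(i',l')$. If $l\notin\{i',l'\}$, conditioning on $\mathcal G_{il}$ shows that the term vanishes. The same holds with the pairs exchanged. Only the cases $l=l'$ and $(i',l')=(l,i)$ remain. Thus

$$
\mathbb ET_2^2\le Cnk+n^3\,\mathbb Eb^2,\qquad b=\mathbb E[\bar A_{il}\omega_{il}\mid X_l,Y_l].
$$

By (S3) and (S9), the part of $b$ that contains $m_{il}$ is $O(\theta\gamma L^C)$. In the remaining part, replacing $\bar A_{il}$ by $\mathbf 1\{U_{il}\le\theta\}$ costs $O(\theta\delta)$. Then replace $Y_i$ by its conditional mean $\sum_T\hat f(T)X_l^Tu^T$ and apply (S8). The result is again $O(\theta\gamma L^C)$. Hence

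$$
\frac{\mathbb ET_2^2}{(nk)^2}\le\frac C{nk}+\frac{L^C(\gamma^2+p^{-q_*})}n .
$$

If $q\le q_*+1$, then $p^{-q_*}\le\gamma^2$. If $k\le p^{1-c_0}$, then $L^Cp^{-q_*}=o(1/k)$. Under (4.1), the right side is therefore $o(\gamma^2+\nu^2)$.

*Step 3: the term $T_3$.* For $l'\notin\{i,l\}$, let $a_{il}^{(l')}$ be $a_{il}$ computed after deleting observation $l'$, with $\theta$ unchanged. Deleting a selected neighbor promotes the point of rank $k+1$, so

$$
a_{il}^{(l')}-a_{il}=\chi_{il}^{l'}:=e_{il}A_{il'}\mathbf 1\{Y_l=Y_{l'}\}.
$$

The terms $\mathbb E[a_{il}\omega_{il}a_{i'l'}\omega_{i'l'}]$ of $\mathbb ET_3^2$ fall into five cases.

1. The terms with $l=l'$ total at most $16\,\mathbb E\sum_l(|a|_{\cdot l})^2$.
2. The terms with $i=i'$ and $l\ne l'$ vanish on conditioning on $\mathcal G_{il}$.
3. The terms with $(i',l')=(l,i)$ total at most $16\,\mathbb E\sum_l|a|_{\cdot l}$.
4. Suppose $i'=l$ and $l'\ne i$; the mirror case is identical. Both $a_{il}^{(l')}\omega_{il}$ and $a_{ll'}$ are $\mathcal G_{ll'}$-measurable, so $a_{il}$ may be replaced by $-\chi_{il}^{l'}$. These terms total at most $16\,\mathbb E\sum_le_{\cdot l}|a|_{l\cdot}$.
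5. Suppose all four indices are distinct. Conditioning on $\mathcal G_{il}$ lets us replace $a_{i'l'}$ by $-\chi_{i'l'}^l$. This variable depends only on the labels and row $i'$. Conditioning on $\mathcal G_{i'l'}$ then lets us replace $a_{il}$ by $-\chi_{il}^{l'}$. Since $\sum_{l'}\chi_{i'l'}^l\le A_{i'l}$, these terms total at most $16\,\mathbb E\sum_le_{\cdot l}A_{\cdot l}$.

Because $|a|_{\cdot l}$ is an integer, the cases combine to give

$$
\mathbb ET_3^2\le C\,\mathbb E\sum_l\big\{(|a|_{\cdot l})^2+e_{\cdot l}(|a|_{l\cdot}+A_{\cdot l})\big\}.\tag{S11}
$$

Suppose $k\to\infty$. We have $\sum_le_{\cdot l}\le2n$ and $\mathbb E\sum_l|a|_{\cdot l}\le Cn\sqrt k$. By Lemma S2(a), the right side of (S11) is at most $Cn(w\sqrt k+k+L)=o(nkL)$.

Suppose $k$ is constant, and put $v=L^{1/4}$. Each of $|a|_{\cdot l}$, $e_{\cdot l}$ and $A_{\cdot l}$ is at most $N_l+N_l'$, where

$$
N_l=\#\{i:V_{il}\le v\theta\},\qquad N_l'=\#\{i:V_{il}>v\theta,\ A_{il}+e_{il}=1\}.
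$$

By (S3), $\mathbb EN_l^2\le Cv^2$. By Lemma S2, $N_l'\le CL$ w.o.p., $\mathbb EN_l'\le Ce^{-cv}$, and $\mathbb E(|a|_{l\cdot})^2\le C$. The right side of (S11) is therefore $O(n\sqrt L)$.

In both cases, $T_3/(nk)=o_{\mathbb P}(\nu)$ by (S1). Adding the three terms proves the theorem. ∎

## S6 Proofs of Theorem 4.3 and the Corollaries

*Proof of Theorem 4.3.* If $z\to\infty$, then $\gamma(1+|z|)^{q-1}\sim\mu_j/I_j$. If $z$ is bounded, this quantity is $O(|\mu_j|+\nu)$ by (4.2). Theorem 4.2 therefore gives

$$
W_j-W_p=\mu_j+o_{\mathbb P}(|\mu_j|+\nu).
$$

If $\liminf\mu_j/\nu>1$, Theorem 4.1 shows that $W_j>W_{(D-s+1)}$ with probability tending to one. At most $D-s$ irrelevant and $s-1$ other relevant features can then match or exceed $W_j$, so $j$ is retained.

If $\limsup\mu_j/\nu<1$, then $W_j<W_{(D)}$ with probability tending to one, so $j$ is dropped. ∎

*Proof of Corollary 5.1.* Conditions (4.1) and (4.2) hold, $\mu_j>0$ for large $p$, and

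$$
\frac{\mu_j^2}{\nu^2}\sim\frac{kI_j^2\,n\,(2\log n)^{q-1}}{(1+r_k)\Lambda\,p^{q-1}} .
$$

The right side increases with $n$. At $n=(1\pm\varepsilon)n_k$ it tends to $1\pm\varepsilon$, because $\log n_k\sim(q-1)\log p$. ∎

*Proof of Corollary 5.2.* For the stated $k$, we have $\nu\sim2\Lambda/n$ and $h_q\sim(2\log\Lambda)^{(q-1)/2}$. Since $\log\Lambda\sim\log\log p$, it follows that $\mu_j/\nu\sim n/n_{\rm opt}$. This proves retention.

Now let $n\le(1-\varepsilon)n_{\rm opt}$ and let $k$ be arbitrary. By (S1), $\nu\ge c\gamma$, so (4.2) holds. Also by (S1),

$$
\frac{\mu_j}\nu\le I_j\gamma n\,\frac{|h_q(\theta)|}{\max\{2\Lambda,\sqrt{2\Lambda/\theta}\}} .
$$

Fix $\beta>0$. For $\theta\ge\Lambda^{-1-\beta}$, the last fraction is at most $(1+o(1))\{2(1+\beta)\log\Lambda\}^{(q-1)/2}/(2\Lambda)$. For smaller $\theta$, it is $o(1/\Lambda)$. Letting $\beta\downarrow0$ gives $\limsup\mu_j/\nu\le1-\varepsilon$. ∎

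*Proof of Corollary 5.3.* Here $\mu_j\le-c\gamma$ for large $p$, so $j$ is dropped by Theorem 4.3. Also $\nu\sim2\Lambda/n$. If $n\gamma/L\to\infty$, then $(W_j-W_p)/\nu\to-\infty$ in probability. The bound on the maximum in Theorem 4.1 then gives reversal.

For the last claim, put $z_0=\bar\Phi^{-1}(2\alpha)$. The largest zero of $\mathrm{He}_m$ tends to infinity, so there is a first $m\ge1$ for which it exceeds $z_0$. By interlacing, $\mathrm{He}_m$ has no other zero in $[z_0,\infty)$. Hence $\mathrm{He}_m(z_0)<0$, and the parity of $m+2$ variables satisfies the sign condition. ∎
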